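\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\DontPrintSemicolon

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Shifting Opinions to a Target Value: An Efficient Approximation Scheme for Small or Slack Leader Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
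\maketitle

\begin{abstract}
We study leader selection in the French-DeGroot model with two opposing parties. At most $k$ leaders of one party must be chosen so that the average steady-state opinion is close to a target $\alpha$. Yi, Castiglia, and Patterson approximate the optimal average opinion within the factor $1-\max(1/e,1/k_{\mu,\alpha})$, where $k_{\mu,\alpha}$ is the fewest leaders that raise the average to at least $\alpha$. We give a deterministic algorithm that keeps this guarantee and adds two more. It always achieves a $1-1/e$ fraction of the optimal reduction in distance to the target. Its distance to the target also exceeds the optimum by at most $(\eps+\ell/k)\alpha$, where $\ell$ counts the members of an optimal set that alone produce an average below $\eps\alpha$. The algorithm handles absolute and influenced leaders in strongly connected weighted digraphs on $n$ nodes. It uses $O(n^4)$ arithmetic operations, with a very large constant that depends only on $\eps$. This gives an efficient approximation scheme with additive error $\eps\alpha$ when the budget is absent, is at most $1/\eps$, or may be exceeded by a factor $O(1/\eps)$. Unless $\mathbf{P}=\mathbf{NP}$, the dependence on $1/\eps$ cannot be polynomial, even without a budget.
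\end{abstract}

\section{Introduction}

A few committed individuals can move the opinions of a whole social network. Most work on choosing such individuals tries to move opinions as far as possible. A party that wants to balance a debate, or to reach a given level of participation, has a different task, because overshooting is as costly as falling short.

Yi, Castiglia, and Patterson~\cite{YCP} formulated this task for the French-DeGroot model~\cite{Fre56,DeG74}. The leaders of party $0$ are given. A set $S$ of at most $k$ leaders of party $1$ produces an average opinion $\mu(S)$, and the goal is to minimize $f(S,\alpha)=|\mu(S)-\alpha|$. Their main theorem~\cite[Theorem V.3]{YCP} compares the output $P$ of the algorithm BoundSearch with an optimal set $S^*$. Up to a search precision, it states that
\begin{equation}\label{old.eqn}
(1-\zeta)\mu(S^*)\le\mu(P),\qquad (1-\zeta)\mu(P)\le\mu(S^*),
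\end{equation}
where $\zeta=\max(1/e,1/k_{\mu,\alpha})$ and $k_{\mu,\alpha}=\min\{|S|:\mu(S)\ge\alpha\}$, with $\min\emptyset=\infty$. This bound is empty when one candidate can reach or pass the target. It also permits an error of a constant fraction of $\alpha$, however generous the budget is.

In this paper, we show that the error can be made arbitrarily small unless a good solution spends a large share of the budget on individually weak leaders. For each $\eps>0$, our algorithm returns a feasible set $P$ that satisfies~(\ref{old.eqn}) and also
\begin{equation}\label{new.eqn}
f(P,\alpha)\le f(S^*,\alpha)+\min\Big\{\frac1e,\ \eps+\frac{\ell_\eps(S^*)}{k}\Big\}\,\alpha .
\end{equation}
Here $\ell_\eps(S)$ is the number of $v\in S$ with $\mu(\{v\})<\eps\alpha$. The bound does not involve $k_{\mu,\alpha}$. The algorithm uses $O_\eps(n^4)$ arithmetic operations, where the subscript lists the parameters on which the hidden constant depends. We thus obtain an efficient approximation scheme, with additive error $\eps\alpha$, when the budget is absent, small, or slack (Corollary~\ref{scheme.cor}).

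The main difficulty is to keep the exponent of $n$ independent of $\eps$. This is impossible for a general monotone submodular function given by an oracle. We use instead a structural property of random walks. Among states that are visited with comparable probabilities, those near any one state interact with the distant part of the network in only a bounded number of ways, up to a small error (Theorem~\ref{profiles.thm}).

The result has limits. The hidden constant is an iterated exponential in $1/\eps$, and BoundSearch needs only cubic time, so our contribution is theoretical. We also do not improve the worst-case factor $1-1/e$ for maximization under a binding budget.

\subsubsection*{Related work}
Submodularity and the greedy factor $1-1/e$ are known for several forms of opinion maximization~\cite{GTT13,MA18,HZ18}. Zhou and Zhang~\cite{ZZ21} gave a fast $(1-1/e-\eps)$-approximation for an edge-addition version. Boyd et al.~\cite{BFM24} proved that maximization with absolute leaders is $\mathbf{NP}$-hard to approximate within some constant factor. These results are one-sided. For a prescribed target, we know of no guarantee stronger than~(\ref{old.eqn}).

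Several of our tools come from elsewhere. Treating large and small items separately is standard in partial enumeration~\cite{Svi04}. Our dynamic program resembles those for twin-width~\cite{BKTW22} and merge-width~\cite{DT25}, and it uses the scattered-set argument from first-order model checking~\cite{FG01}. The structure theorem uses a second-moment bound of the kind in~\cite{BPP95} and the record counting behind Cohen's least-element lists~\cite{Coh97}. Our hardness proof reweights the gadget of~\cite{GTT13,YCP}.

\subsubsection*{Paper outline}
Section~\ref{prelim.sec} collects facts on set functions and random walks, and Section~\ref{problem.sec} states the problems. Section~\ref{analysis.sec} contains the structural and hardness results. Section~\ref{alg.sec} gives the algorithm and the main theorem, and Section~\ref{concl.sec} concludes. Longer proofs are in the Appendix.

\section{Preliminaries}\label{prelim.sec}

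\paragraph*{Greedy Sequences}
Let $F$ be a monotone submodular set function with $F(\emptyset)=0$. A \emph{greedy sequence} in a set $Q'$ starts from $\emptyset$ and repeatedly adds an unused element of $Q'$ of largest marginal gain. Its gains are nonincreasing.

\begin{lemma}[\cite{NWF78}]\label{greedy.lem}
After $\min(k,|Q'|)$ steps, a greedy sequence has value at least $(1-1/e)F(S)$ for every $S\subseteq Q'$ with $|S|\le k$.
\end{lemma}

\paragraph*{Transient Chains}
A \emph{transient chain} $\Mcal=(\Omega,M,\sigma)$ has a finite state set $\Omega$, a substochastic matrix $M$ of spectral radius less than $1$, and a vector $\sigma\ge0$ of total mass at most $1$. The walk $\xi_0,\xi_1,\dots$ starts at $u$ with probability $\sigma(u)$ and is empty with the remaining probability. It moves according to $M$ and dies at $u$ with probability $\chi(u)=1-\sum_vM(u,v)$. We write $\Pr_u$ and $\E_u$ for the walk started at $u$.

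Let $\tau_T\ge0$ be the first time the walk is in $T$, with $\tau_T=\infty$ if it never is. Define
\[
\phi(S)=\Pr(\tau_S<\infty),\qquad p(v)=\phi(\{v\}).
\]
The function $\phi$ is a weighted coverage function, so it is monotone and submodular. Let $G_T(u,v)$ be the expected number of visits to $v$ strictly before $\tau_T$, starting from $u$, and let $G=G_\emptyset$. The expected number of visits to $v$ is
\[
\nu(v)=\sum_u\sigma(u)G(u,v)=p(v)G(v,v).
\]
We delete states with $\nu(v)=0$. A deleted state contributes nothing to $\phi$.

\paragraph*{Time Reversal}
The \emph{reversed chain}, whose quantities carry a star, is given by
\[
M^*(v,u)=\frac{\nu(u)M(u,v)}{\nu(v)},\qquad \sigma^*(v)=\nu(v)\chi(v).
\]
Then $\chi^*(v)=\sigma(v)/\nu(v)$. Multiplying along a path shows that each complete path has the same probability as its reversal has in the reversed chain. In the same way we get
\begin{equation}\label{rev.eqn}
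\phi^*=\phi,\qquad \nu(v)G_T^*(v,u)=\nu(u)G_T(u,v).
\end{equation}

\paragraph*{Truncated Hitting Probabilities}
Define
\[
h_T(u,v)=\frac{G_T(u,v)}{G(v,v)},\qquad h=h_\emptyset,\qquad g_T=h-h_T.
\]
The probability of never returning to $v$ is $1/G(v,v)$. Hence $h_T(u,v)$ is the probability that the walk from $u$ visits $v$ and makes its last visit to $v$ before $\tau_T$. In particular, $h(u,v)=\Pr_u(\tau_v<\infty)$, both $h_T$ and $g_T$ lie in $[0,1]$, and $h_T$ decreases as $T$ grows.

\begin{lemma}
For all states $u,v,x$, all $T\subseteq\Omega$, and all $t\notin T$,
\begin{align}
&h_T(u,v)=\Pr\nolimits_u(\tau_v<\tau_T)\,h_T(v,v),\label{h1}\\
&h_T(u,x)\ge h_T(u,v)\,h_T(v,x),\label{h2}\\
&g_T(u,v)=\E_u\big[h(\xi_{\tau_T},v);\ \tau_T<\infty\big],\label{h3}\\
&h_T(u,v)-h_{T\cup\{t\}}(u,v)=\Pr\nolimits_u(\tau_t<\tau_T)\,h_T(t,v),\label{h4}\\
&p(u)h_T(u,v)=p(v)h_T^*(v,u).\label{h5}
\end{align}
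\end{lemma}
\begin{IEEEproof}
For (\ref{h1}), (\ref{h3}), and (\ref{h4}), apply the strong Markov property at $\tau_v$, $\tau_T$, and $\tau_t$, respectively. It also gives $G_T(u,x)\ge\Pr_u(\tau_v<\tau_T)G_T(v,x)$, which with (\ref{h1}) implies (\ref{h2}). For (\ref{h5}), divide (\ref{rev.eqn}) by $G(u,u)G(v,v)$ and use $G^*(u,u)=G(u,u)$.
\end{IEEEproof}

\section{Problem Formulation}\label{problem.sec}

We use the models of~\cite{YCP}. The network is a strongly connected digraph on a set $\Vcal$ of $n$ nodes. The weight $w(v,u)\ge0$ is the strength with which $v$ follows $u$, and $\deg(v)=\sum_uw(v,u)$. Parties $0$ and $1$ have disjoint leader sets $S_0\ne\emptyset$ and $S_1$.

\subsection{System Dynamics}
The opinion of a node $v$ outside $S_0\cup S_1$ evolves by
\[
\dot x_v=\sum_uw(v,u)(x_u-x_v).
\]
In the \emph{absolute leader system}, each $v\in S_i$ is held at $x_v=i$. In the \emph{influenced leader system}, each $v\in S_i$ has a stubbornness $\kappa_v>0$ and obeys
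\[
\dot x_v=\sum_uw(v,u)(x_u-x_v)+\kappa_v(i-x_v).
\]
Both systems have a unique steady state $\hat x$. The \emph{average opinion} is $\mu(S_1)=\frac1n\sum_v\hat x_v$.

\subsection{Leader Selection Problems}
An instance consists of the network, the set $S_0$, a candidate set $Q\subseteq\Vcal\setminus S_0$, a target $\alpha\in(0,1]$, and an integer $k\ge1$. All data are rational. A set $S\subseteq Q$ is \emph{feasible} if $|S|\le k$. We allow $k\ge|Q|$, in which case there is no budget.

\begin{problem}[Absolute Leader Selection]\label{abs.prob}
In the absolute leader system, find a feasible $S$ that minimizes $f(S,\alpha)=|\mu(S)-\alpha|$.
\end{problem}

\begin{problem}[Influenced Leader Selection]\label{inf.prob}
In the influenced leader system, with $\kappa_v$ given for all $v\in S_0\cup Q$, find a feasible $S$ that minimizes $f(S,\alpha)$.
\end{problem}

We write $S^*$ for an optimal set. Since $f(\emptyset,\alpha)=\alpha$, the quantity $\alpha-f(S,\alpha)$ is the reduction in distance to the target achieved by $S$.

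\section{Analysis}\label{analysis.sec}

We first express both systems through transient chains. We then study states with large hitting probabilities, and we end with a hardness result.

\subsection{Opinions as Hitting Probabilities}

\begin{proposition}\label{chain.prop}
For either system there is a transient chain $\Mcal$ with at most $2n$ states, among them a copy of $Q$, such that $\phi(S)=\mu(S)$ for all $S\subseteq Q$. For each $L\subseteq Q$ there is also such a chain $\Mcal_L$, computable in $O(n^3)$ operations, whose hitting function is $S\mapsto\mu(S\cup L)-\mu(L)$.
\end{proposition}
\begin{IEEEproof}
For absolute leaders, take $\Omega=\Vcal\setminus S_0$, $M(v,u)=w(v,u)/\deg(v)$, and $\sigma=1/n$.

For influenced leaders, take the states $\Vcal$, with $\sigma=1/n$, and add a state $v'$ for each $v\in Q$, with $\sigma(v')=0$. Put $\kappa_v=0$ outside $S_0\cup Q$. From $v$ the walk moves to $u\in\Vcal$ with probability $w(v,u)/(\deg(v)+\kappa_v)$. With the remaining probability it dies if $v\in S_0$ and moves to $v'$ if $v\in Q$. From $v'$ it returns to $v$. The candidate $v$ is identified with $v'$.

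Both chains are transient by strong connectivity. In both, the first-step equations for $\Pr_v(\tau_S<\infty)$ are the steady-state equations, so $\phi=\mu$.

Now let $\beta(u)=\Pr_u(\tau_L=\infty)$. On the states with $\beta>0$, define $\Mcal_L$ by the matrix $M(u,v)\beta(v)/\beta(u)$ and the initial vector $\sigma(u)\beta(u)$. Its death probabilities are $\chi(u)/\beta(u)$. So its nonempty complete paths are those of $\Mcal$ that avoid $L$, with unchanged probabilities. It therefore hits $S$ with probability $\phi(S\cup L)-\phi(L)$.
\end{IEEEproof}

Throughout, a \emph{tuple} has distinct entries and is also regarded as a set. The value of a short tuple depends continuously on pairwise data, with no condition number involved.

\begin{lemma}\label{pair.lem}
Let $X=(x_i)$ and $X'=(x_i')$ be $s$-tuples of states with $p\le\bar p$. Suppose that $|p(x_i)-p(x_i')|\le\delta\bar p$ and $|h(x_i,x_l)-h(x_i',x_l')|\le\delta$ for all $i,l$. Then $|\phi(X)-\phi(X')|\le2s^2\delta\bar p$.
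\end{lemma}
\begin{IEEEproof}
Let $q_i$ be the probability that the walk first enters $X'$ at $x_i'$. Then $\sum_iq_i=\phi(X')\le s\bar p$ and $\sum_iq_ih(x_i',x_l')=p(x_l')$. Let
\[
y_l=G(x_l,x_l)\Pr\nolimits_{x_l}(\text{no return to }X)\in[0,1].
\]
Splitting at the last visit to $X$ gives $\sum_lh(x_i,x_l)y_l=1$ and $\sum_lp(x_l)y_l=\phi(X)$. Therefore
\begin{align*}
\phi(X')-\phi(X)={}&\sum_{i,l}q_i\big(h(x_i,x_l)-h(x_i',x_l')\big)y_l\\
&+\sum_l\big(p(x_l')-p(x_l)\big)y_l ,
\end{align*}
which is at most $(s^2+s)\delta\bar p$ in absolute value.
\end{IEEEproof}

\subsection{Sets of Strong Leaders}
A set of individually strong leaders has a small subset of nearly the same value.

\begin{lemma}\label{core.lem}
Let $\lambda,\gamma>0$, and let $A$ be a set of states with $p(v)\ge\lambda$ for all $v\in A$. Then some $C\subseteq A$ satisfies $|C|\le\phi(A)/(\gamma^2\lambda)$ and $\phi(C)\ge(1-2\gamma)\phi(A)$.
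\end{lemma}

The proof is in Appendix~\ref{core.app}. To search among small sets quickly, we need more structure. Call a set $U$ of states \emph{$K$-balanced} if $p(u)\le Kp(v)$ for all $u,v\in U$. Fix such a set and a threshold $\theta\in(0,1)$, and let $\bar p=\max_{u\in U}p(u)$.

\begin{definition}
For $T\subseteq U$, the \emph{proximity graph} $\Gamma_T$ is the undirected graph on $U$ in which distinct $u,v$ are adjacent if $\max\{h_T(u,v),h_T(v,u)\}\ge\theta$. Its closed ball of radius $R$ around $o$ is $\Ball_T(o,R)$. The \emph{profile distance} $d_T(u,u')$ is the maximum of $|p(u)-p(u')|/\bar p$ and of
\[
|g_T(u,v)-g_T(u',v)|,\qquad |g_T(v,u)-g_T(v,u')|
\]
over all $v\in U$.
\end{definition}

Thus $\Gamma_T$ records strong interactions that avoid $T$, while the pseudometric $d_T$ compares interactions that pass through $T$. A ball may contain arbitrarily many states, but it has few distinguishable profiles.

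\begin{theorem}\label{profiles.thm}
Let $U$ be a $K$-balanced set in a transient chain, and let $T\subseteq U$, $t\in U\setminus T$, and $o\in U$. Any subset of $\Ball_T(o,R)$ whose points are pairwise more than $\theta$ apart in $d_{T\cup\{t\}}$ has $O_{K,\theta,R}(1)$ points.
\end{theorem}

We prove Theorem~\ref{profiles.thm} in Appendix~\ref{profiles.app}.

\subsection{Hardness of Meeting the Target}

\begin{theorem}\label{hard.thm}
Problems~\ref{abs.prob} and~\ref{inf.prob} are $\mathbf{NP}$-hard even on undirected graphs with $k=|Q|$. Under the same restrictions, unless $\mathbf P=\mathbf{NP}$, no algorithm guarantees $f(P,\alpha)\le f(S^*,\alpha)+\eps\alpha$ in time polynomial in the input size and $1/\eps$.
\end{theorem}

The proof is in Appendix~\ref{hard.app}. For Problem~\ref{inf.prob}, whose hardness was left open in~\cite{YCP}, it uses polynomially large stubbornness.

For general budgets, an error of $\eps\alpha$ is out of reach even for a small fixed $\eps$. Let $\mu_{\max}$ be the largest feasible value of $\mu$. Lemma~\ref{greedy.lem} lets us compute a target with $\mu_{\max}\le\alpha\le2\mu_{\max}$. An error of $\eps\alpha$ at this target gives a $(1-2\eps)$-approximation of $\mu_{\max}$, which is $\mathbf{NP}$-hard for absolute leaders and some $\eps>0$~\cite[Theorem 3.2]{BFM24}. Hence the term $\ell_\eps(S^*)/k$ cannot simply be deleted from~(\ref{new.eqn}).

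\section{Algorithm}\label{alg.sec}

\subsection{Algorithm Intuition}
Greedy choices can miss the target even without a budget. Take an absolute leader system with $S_0=\{s_0\}$, where $s_0$ has an edge to every other node. Three candidates follow only $s_0$, and they have $6$, $4$, and $4$ followers who follow no one else. Then $n=18$, and $\mu$ is additive with values $7/18$, $5/18$, and $5/18$. The last two candidates meet the target $\alpha=10/18$ exactly. Every greedy run in BoundSearch takes the first candidate and misses by at least $\alpha/5$.

Weak leaders do not cause this problem, since adding them one at a time changes $\mu$ in small steps. By Lemma~\ref{core.lem}, the strong leaders of a solution can be replaced by $r=O(\eps^{-3})$ of them. It remains to find a set of at most $r$ leaders with approximately a given value. Enumeration does this, but with an exponent that grows with $1/\eps$.

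Submodularity alone cannot avoid this growth. For a hidden $r$-set $Z\subseteq Q$, let $F(S)=1-2^{-|S|}$ for $S\ne Z$, and let $F(Z)=1-2^{-r}+2^{-r-2}$. This function is monotone and submodular. Only $Z$ has a value less than $2^{-r-2}$ away from $F(Z)$, and finding it takes $\binom{|Q|}{r}-1$ value queries in the worst case.

We instead restore the states of the chain one at a time, so that the proximity graph grows. When a tuple first becomes clustered, it is made of smaller clusters that were far apart one step earlier. By Theorem~\ref{profiles.thm}, these clusters have few types, and a few representatives of each type suffice.

\subsection{Listing the Values of Small Sets}
Given $r\ge1$ and $\eta\in(0,1)$, put
\begin{gather*}
U=\{v\in Q:\eta\alpha/(2r)\le p(v)\le2\alpha\},\\
K=4r/\eta,\qquad\theta=\eta/(8r^24^r),\qquad R_s=35^s .
\end{gather*}
The set $U$ is $K$-balanced. List it in any order as $t_1,\dots,t_N$, and let $T_j=\{t_{j+1},\dots,t_N\}$ for $0\le j\le N$. We abbreviate the subscript $T_j$ to $j$, and we let $\Gamma_{N+1}$ be the complete graph on $U$. Then $\Gamma_0$ has no edges and $\Gamma_0\subseteq\dots\subseteq\Gamma_{N+1}$. Distances, diameters, and balls measured in $\Gamma_j$ are written $\dist_j$, $\diam_j$, and $\Ball_j$. Algorithm~\ref{list.alg} builds a family $\Ccal_s$ of $s$-tuples for each $s\le r$.

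\begin{algorithm}[t]
\caption{$\mathrm{ValueList}(\Mcal,Q,\alpha,r,\eta)$}\label{list.alg}
$\Ccal_1\gets\{(u):u\in U\}$; $\Ccal_2,\dots,\Ccal_r\gets\emptyset$\;
\For{$s=2,\dots,r$}{
\ForEach{$j\in\{0,\dots,N\}$ and $o\in U$}{
$W\gets\Ball_{j+1}(o,2R_s)$\;
Choose a maximal set of \emph{centers} in $W$ that are pairwise more than $\theta$ apart in $d_j$. Give each $u\in W$ a center $c(u)$ with $d_j(u,c(u))\le\theta$\;
\ForEach{$m<s$ and $Z=(z_i)\in\Ccal_m$ with $Z\subseteq W$ and $\diam_jZ\le4R_m$}{
Let the \emph{type} of $Z$ consist of $m$, the sequence $(c(z_i))_i$, and the matrix $(\lfloor h(z_i,z_l)/\theta\rfloor)_{i,l}$\;
\emph{Keep} $Z$ if fewer than $s$ tuples of its type have been kept in iteration $(s,j,o)$, and none of them has its first entry in $\Ball_j(z_1,10R_m)$\;
}
Add to $\Ccal_s$ all $s$-tuples formed from entries of the tuples kept in this iteration\;
}
}
\KwRet{$\{\emptyset\}\cup\Ccal_1\cup\dots\cup\Ccal_r$}
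\end{algorithm}

\begin{theorem}\label{list.thm}
For every transient chain and every $X\subseteq Q$ with $|X|\le r$ and $\phi(X)\le2\alpha$, the output of $\mathrm{ValueList}$ contains a set $X'$ with $|X'|\le|X|$ and $|\phi(X')-\phi(X)|\le\eta\alpha$.
\end{theorem}

We prove Theorem~\ref{list.thm} in Appendix~\ref{list.app}.

\subsection{Target Search Approximation Algorithm}
Algorithm~\ref{main.alg} combines these lists with a greedy sequence of weak leaders. It uses the chains $\Mcal$ and $\Mcal_L$ of Proposition~\ref{chain.prop}.

\begin{algorithm}[t]
\caption{$P=\mathrm{TargetSearch}(\Mcal,Q,\alpha,k,\eps)$}\label{main.alg}
$\eta\gets\eps/4$; $r\gets\lceil32/\eta^3\rceil$\;
$Q'\gets\{v\in Q:\mu(\{v\})\le\alpha\}$\;
Let $\Fcal$ consist of $\emptyset$, all singletons of $Q$, and all prefixes of a greedy sequence in $Q'$ of length $\min(k,|Q'|)$\;
\eIf{$k<r/\eta$}{
Add $\mathrm{ValueList}(\Mcal,Q,\alpha,k,\eta)$ to $\Fcal$\;
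}{
Build a greedy sequence $L$ in $\{v\in Q:\mu(\{v\})<\eta\alpha\}$. Stop when $|L|=k-r$, or $\mu(L)\ge\alpha$, or no element remains\;
Let $L_0=\emptyset$. While $L_i\ne L$, let $L_{i+1}$ be the longest prefix of $L$ with $\mu(L_{i+1})\le\mu(L_i)+\eta\alpha$\;
\ForEach{$i$ and $X\in\mathrm{ValueList}(\Mcal_{L_i},Q,\alpha,r,\eta)$}{
Add $L_i\cup X$ to $\Fcal$\;
}
}
\KwRet{a set $P\in\Fcal$ that minimizes $f(P,\alpha)$}
\end{algorithm}

Recall that $\ell_\eps(S)=|\{v\in S:\mu(\{v\})<\eps\alpha\}|$. The following is our main result.

\begin{theorem}\label{main.thm}
Consider an instance of Problem~\ref{abs.prob} or~\ref{inf.prob} and a rational $\eps\in(0,1)$. The set $P$ returned by $\mathrm{TargetSearch}$ is feasible and satisfies~(\ref{old.eqn}). Moreover, for every feasible $S$,
\begin{align}
\alpha-f(P,\alpha)&\ge(1-1/e)\big(\alpha-f(S,\alpha)\big),\label{mainA}\\
f(P,\alpha)&\le f(S,\alpha)+\Big(\eps+\frac{\ell_\eps(S)}{k}\Big)\alpha.\label{mainB}
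\end{align}
\end{theorem}

The proof is in Appendix~\ref{main.app}. Inequality~(\ref{mainA}) implies $f(P,\alpha)\le f(S,\alpha)+\alpha/e$, so the theorem gives~(\ref{new.eqn}).

\subsection{Complexity Analysis}

\begin{theorem}\label{time.thm}
$\mathrm{TargetSearch}$ can be implemented with $O_\eps(n^4)$ arithmetic operations on numbers of polynomial bit length. The hidden constant does not depend on $k$, $\alpha$, the weights, or the stubbornness values.
\end{theorem}

The proof is in Appendix~\ref{time.app}. Together, the two theorems give the approximation scheme.

\begin{corollary}\label{scheme.cor}
For Problems~\ref{abs.prob} and~\ref{inf.prob}, a feasible set $P$ with $f(P,\alpha)\le f(S^*,\alpha)+\eps\alpha$ can be found in $O_\eps(n^4)$ operations in each of the following cases:
\begin{enumerate}
\item $k\le1/\eps$;
\item some optimal set has $\ell_\eps(S^*)\le\eps k/2$;
\item $k\ge|Q|$.
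\end{enumerate}
On every instance, the same error and time bounds can be met with $|P|\le\lceil2k/\eps\rceil$.
\end{corollary}
\begin{IEEEproof}
In case 1 we have $k<r/\eta$, and Theorem~\ref{list.thm} applies to $S^*$, because $\mu(S^*)\le2\alpha$. In case 2, apply~(\ref{mainB}) with accuracy $\eps/2$. For the last claim, apply~(\ref{mainB}) to $S^*$ with accuracy $\eps/2$ and budget $\lceil2k/\eps\rceil$. This also proves case 3, where every subset of $Q$ is feasible.
\end{IEEEproof}

\section{Conclusion}\label{concl.sec}

We have given an error bound for leader selection that does not depend on $k_{\mu,\alpha}$. When the budget is absent, small, or slack, the optimal distance to the target is approximated within $\eps\alpha$ in $O_\eps(n^4)$ operations. The main tool is a bound on the number of local profiles in a transient chain. It remains open whether the dependence on $1/\eps$ can be made singly exponential, and whether $O(k\log(1/\eps))$ leaders suffice in Corollary~\ref{scheme.cor} while the exponent of $n$ stays fixed.

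\appendix

\subsection{Proof of Lemma~\ref{core.lem}}\label{core.app}
\begin{IEEEproof}
Start from $C=\emptyset$ and add elements of $A$ whose marginal gain exceeds $\gamma^2\lambda$, as long as one exists. Then $|C|\le\phi(A)/(\gamma^2\lambda)$.

Let $\beta(v)$ and $\beta^*(v)$ be the probabilities that the walk and the reversed walk from $v$ never visit $C$. The marginal gain of $v$ over $C$ is $\Pr(\tau_v<\tau_C)\beta(v)$. We have $\beta^*(v)=\sum_uG_C^*(v,u)\chi^*(u)$, so (\ref{rev.eqn}) gives
\[
\nu(v)\beta^*(v)=\sum_u\sigma(u)G_C(u,v)\le\Pr(\tau_v<\tau_C)G(v,v).
\]
Hence the marginal gain is at least $p(v)\beta^*(v)\beta(v)$. It follows that $\beta(v)\beta^*(v)\le\gamma^2$ for all $v\in A$. Thus $A$ is the union of $A^+=\{v\in A:\beta(v)\le\gamma\}$ and $A^-=\{v\in A:\beta^*(v)\le\gamma\}$.

By the strong Markov property at $\tau_{A^+}$, the paths that meet $A^+$ and avoid $C$ have probability at most $\gamma\phi(A^+)$. The same argument in the reversed chain gives the bound $\gamma\phi(A^-)$ for $A^-$. So $\phi(A)-\phi(C)\le2\gamma\phi(A)$.
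\end{IEEEproof}

\subsection{Proof of Theorem~\ref{profiles.thm}}\label{profiles.app}
The first lemma below shows that any subset of a ball has a point from which the walk visits a constant fraction of that subset, in expectation. The second lets us show that a walk cannot visit many different profiles. By (\ref{h5}),
\begin{equation}\label{bal.eqn}
K^{-1}h_T^*(v,u)\le h_T(u,v)\le Kh_T^*(v,u)\quad(u,v\in U).
\end{equation}
For a sequence $V=(v_1,\dots,v_m)$ in $U$, with repetitions allowed, put $D(V)=m^{-2}\sum_{i,l}h_T(v_i,v_l)$.

\begin{lemma}\label{dense.lem}
There is $c_R>0$, depending only on $K,\theta,R$, with the following property. If $o$ is not isolated in $\Gamma_T$, then $D(V)\ge c_R$ for every nonempty sequence $V$ in $\Ball_T(o,R)$.
\end{lemma}
\begin{IEEEproof}
Start the walk at $u\in U$. Let $E_i$ be the event that it visits $v_i$ and does so for the last time before $\tau_T$, so that $\Pr_u(E_i)=h_T(u,v_i)$. On $E_i\cap E_l\cap\{\tau_{v_i}\le\tau_{v_l}\}$, the walk restarted at $\tau_{v_i}$ satisfies $E_l$. Hence
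\[
\Pr\nolimits_u(E_i\cap E_l)\le h_T(v_i,v_l)+h_T(v_l,v_i).
\]
Applying the Cauchy--Schwarz inequality to $\sum_i\mathbf 1_{E_i}$ gives
\begin{equation}\label{mom1}
D(V)\ge\frac12\Big(\frac1m\sum_ih_T(u,v_i)\Big)^2.
\end{equation}
The same bound in the reversed chain, together with (\ref{bal.eqn}), gives
\begin{equation}\label{mom2}
D(V)\ge\frac1{2K^3}\Big(\frac1m\sum_ih_T(v_i,u)\Big)^2.
\end{equation}

Every $v$ in the component of $o$ has a neighbor $u$. By (\ref{h1}) and (\ref{bal.eqn}), $h_T(u,v)\le h_T(v,v)$ and $h_T(v,u)\le Kh_T^*(v,v)=Kh_T(v,v)$. Therefore $h_T(v,v)\ge\theta/K$. In particular, we may take $c_0=\theta/K$.

Assume the lemma for $R$, and let $V$ lie in $\Ball_T(o,R+1)$. Choose $u_i\in\Ball_T(o,R)$ equal or adjacent to $v_i$. There is a set $I$ of at least $m/2$ indices such that either $h_T(u_i,v_i)\ge\theta/K$ for all $i\in I$, or $h_T(v_i,u_i)\ge\theta/K$ for all $i\in I$. By induction, $D((u_i)_{i\in I})\ge c_R$.

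In the first case, averaging gives $u\in U$ with $\sum_{i\in I}h_T(u,u_i)\ge c_R|I|$. By (\ref{h2}), $\sum_ih_T(u,v_i)\ge\theta c_Rm/(2K)$, and we apply (\ref{mom1}). In the second case, averaging gives $u\in U$ with $\sum_{i\in I}h_T(u_i,u)\ge c_R|I|$. Then $\sum_ih_T(v_i,u)\ge\theta c_Rm/(2K)$, and we apply (\ref{mom2}). In both cases $c_{R+1}=\theta^2c_R^2/(8K^5)$ suffices.
\end{IEEEproof}

\begin{lemma}\label{factor.lem}
Let $\emptyset\ne Y\subseteq U$ and $\Lambda=1+\ln|Y|$. There are vectors $\va(u)$, $u\in\Omega$, and $\vb(v)$, $v\in Y$, in a Euclidean space such that
\[
h(u,v)=\langle\va(u),\vb(v)\rangle,\quad\|\va(u)\|^2\le\Lambda,\quad\|\vb(v)\|^2\le K\Lambda.
\]
\end{lemma}
\begin{IEEEproof}
Let $\pi$ be a uniformly random order on $Y$, and let $Y_y$ be the set of elements that precede $y$. Define
\[
\va_{\pi,y}(u)=\Pr\nolimits_u(\tau_y<\tau_{Y_y}),\qquad\vb_{\pi,y}(v)=h_{Y_y}(y,v),
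\]
with inner product $\langle\va,\vb\rangle=\E_\pi\sum_y\va_{\pi,y}\vb_{\pi,y}$. For each $\pi$, telescope (\ref{h4}) from $\emptyset$ to $Y$. Since $h_Y(u,v)=0$ for $v\in Y$, this gives the factorization.

Fix a path, and let $y$ be the $i$th distinct element of $Y$ that it visits. Then $\tau_y<\tau_{Y_y}$ exactly when $y$ precedes the first $i-1$ of them in $\pi$. This has probability $1/i$. Thus $\E_\pi\sum_y\va_{\pi,y}(u)\le\Lambda$.

By (\ref{bal.eqn}) and (\ref{h1}), $\vb_{\pi,y}(v)\le K\Pr^*_v(\tau_y<\tau_{Y_y})$. The same count in the reversed chain gives $\E_\pi\sum_y\vb_{\pi,y}(v)\le K\Lambda$. All coordinates lie in $[0,1]$, so these sums bound the squared norms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{profiles.thm}]
If $o$ is isolated, the ball is a single point. Otherwise, put $\delta=\theta/(4K)$. Call $W\subseteq\Ball_T(o,R)$ \emph{separated} if every two distinct $u,u'\in W$ have a witness $v\in U$ with $|g_T(u,v)-g_T(u',v)|>\delta$. We first bound the size of a separated set with $|W|\ge2$.

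Let $Y$ contain one witness for each pair, and apply Lemma~\ref{factor.lem}. Then $\Lambda\le1+2\ln|W|$. Let $Z=\va(\xi_{\tau_T})$ if $\tau_T<\infty$ and $Z=0$ otherwise, and put $\psi(u)=\E_uZ$. By (\ref{h3}), $g_T(u,v)=\langle\psi(u),\vb(v)\rangle$ for $v\in Y$. So distinct $u,u'\in W$ satisfy
\begin{equation}\label{jump.eqn}
\|\psi(u)-\psi(u')\|^2\ge\delta^2/(K\Lambda).
\end{equation}

By Lemma~\ref{dense.lem}, some $u\in W$ has $\sum_{v\in W}h_T(u,v)\ge c_R|W|$. Start the walk at $u$, and let $J$ be the number of distinct points of $W$ visited before $\tau_T$. By (\ref{h1}), $\E_uJ\ge c_R|W|$.

Let $\rho_i$ be the time at which the $i$th of these points is first visited, with $\rho_i=\infty$ for $i>J$. Let $Z_i$ be the conditional expectation of $Z$ given the walk up to the stopping time $\rho_i$. Then $(Z_i)$ is a martingale, and $Z_i=\psi(\xi_{\rho_i})$ whenever $i\le J$. Its increments are orthogonal, so (\ref{jump.eqn}) gives
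\[
(\E_uJ-1)\frac{\delta^2}{K\Lambda}\le\E_u\sum_i\|Z_{i+1}-Z_i\|^2\le\E_u\|Z\|^2\le\Lambda .
\]
We conclude that
\[
c_R|W|\le1+K\delta^{-2}(1+2\ln|W|)^2,
\]
which forces $|W|=O_{K,\theta,R}(1)$. The same argument in the reversed chain bounds the subsets of this ball that are separated for $g_T^*$. By (\ref{bal.eqn}), we only need to replace $c_R$ by $c_R/K$.

Take a maximal separated set for $g_T$ and one for $g_T^*$. They give a partition of the ball into $O_{K,\theta,R}(1)$ classes such that, for every $v\in U$, both $g_T(\cdot,v)$ and $g_T^*(\cdot,v)$ vary by at most $2\delta$ on each class. Refine it so that the three $[0,1]$-valued functions
\[
p(u)/\bar p,\qquad\Pr\nolimits_u(\tau_t<\tau_T),\qquad h_T(t,u)
\]
of $u$ vary by at most $\delta$ on each class. The number of classes remains bounded.

By (\ref{h5}), $g_T(v,u)=p(u)g_T^*(u,v)/p(v)$, so $g_T(v,\cdot)$ varies by at most $3K\delta$ on a class. By (\ref{h4}), passing from $T$ to $T\cup\{t\}$ adds at most $\delta$ to the variation in either argument. Each class therefore has $d_{T\cup\{t\}}$-diameter at most $4K\delta=\theta$. A set as in the theorem has at most one point in each class.
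\end{IEEEproof}

\subsection{Proof of Theorem~\ref{list.thm}}\label{list.app}
Put $\delta_s=4^s\theta$. For $s$-tuples $X=(x_i)$ and $X'=(x_i')$ in $U$, call $X'$ a \emph{$j$-copy} of $X$ if the following hold for all $i,l$:
\begin{enumerate}
\item[(i)] $X'\subseteq\Ball_j(x_1,2R_s)$;
\item[(ii)] $|p(x_i)-p(x_i')|\le\delta_s\bar p$ and $|h(x_i,x_l)-h(x_i',x_l')|\le\delta_s$;
\item[(iii)] for every $y\in U\setminus\Ball_j(x_1,3R_s)$, both $|h(x_i,y)-h(x_i',y)|$ and $|h(y,x_i)-h(y,x_i')|$ are at most $\delta_s$.
\end{enumerate}
Balls grow with $j$, so a $j$-copy is also a $j'$-copy for every $j'\ge j$.

\begin{lemma}\label{copy.lem}
Let $1\le s\le r$ and $0\le j\le N+1$. Every $s$-tuple $X$ in $U$ with $\diam_jX\le R_s$ has a $j$-copy in $\Ccal_s$.
\end{lemma}
\begin{IEEEproof}
We use induction on $s$. A $1$-tuple is a copy of itself. For $s\ge2$ we have $\diam_0X=\infty$, so there is a unique $j\in\{0,\dots,N\}$ with
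\[
\diam_jX>R_s\ge\diam_{j+1}X.
\]
It suffices to find a $(j+1)$-copy for this $j$. Consider iteration $(s,j,o)$ of Algorithm~\ref{list.alg} with $o=x_1$, and let $W=\Ball_{j+1}(o,2R_s)$.

\emph{Step 1: Splitting the tuple.} Start with the partition of $X$ into singletons. Merge two parts whenever their distance in $\Gamma_j$ is at most $33R_m$, where $m$ is the larger of their sizes. Since $35R_m=R_{m+1}$, every part $A$ always satisfies $\diam_jA\le R_{|A|}$. The process therefore ends with at least two parts, and any two of them satisfy
\begin{equation}\label{far.eqn}
\dist_j(A,\tilde A)>33R_{\max(|A|,|\tilde A|)}.
\end{equation}

Regard a part $A$ of size $m<s$ as a tuple with first entry $o_A$. By induction it has a $j$-copy $A'\in\Ccal_m$. By (i), $\diam_jA'\le4R_m$ and $A'\subseteq\Ball_{j+1}(o,R_s+2R_m)\subseteq W$. So the iteration examines $A'$.

\emph{Step 2: Choosing representatives.} For each part $A$ we choose a kept tuple $A''$ of the same type as $A'$. We do this so that the tuples chosen for different parts are at distance at least $2$ in $\Gamma_j$.

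First treat the parts for which fewer than $s$ tuples of the type of $A'$ were kept. Either $A'$ was kept, or it was rejected because of a nearby kept tuple. In both cases some kept $A''$ of this type has its first entry within distance $10R_m$ of the first entry of $A'$. Then $A''\subseteq\Ball_j(o_A,16R_m)$. By (\ref{far.eqn}), these choices are pairwise at distance at least $2$.

Treat the other parts one at a time. Each has $s$ kept tuples of the required type. No point is within distance $1$ of two of them, since their first entries would then be within distance $8R_m+2\le10R_m$. Fewer than $s$ points have been chosen so far. Hence one of the $s$ tuples is at distance at least $2$ from all these points, and we choose it.

For $x\in A$, let $x'$ and $x''$ be the corresponding entries of $A'$ and $A''$. The tuple $X''=(x_1'',\dots,x_s'')$ has distinct entries and belongs to $\Ccal_s$. It lies in $W$, which is (i) at level $j+1$.

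\emph{Step 3: Bounding the errors.} Equal types give $d_j(x',x'')\le2\theta$. By the definition of $\Gamma_j$,
\begin{equation}\label{non.eqn}
0\le h(u,v)-g_j(u,v)<\theta\quad\text{if }\dist_j(u,v)\ge2.
\end{equation}
For each $x\in X$ we get $|p(x)-p(x'')|\le(\delta_{s-1}+2\theta)\bar p$. If $x,z$ are in the same part, then (ii) for that part and equality of types give $|h(x,z)-h(x'',z'')|\le\delta_{s-1}+\theta$.

Let $x\in A$ and $z\in\tilde A$ be in different parts. By (\ref{far.eqn}) and (i), property (iii) applies to $A$ with $y=z$, and to $\tilde A$ with $y=x'$. Hence $|h(x,z)-h(x',z')|\le2\delta_{s-1}$. Both $(x',z')$ and $(x'',z'')$ are pairs at distance at least $2$, and $|g_j(x',z')-g_j(x'',z'')|\le4\theta$. So (\ref{non.eqn}) gives
\[
|h(x,z)-h(x'',z'')|\le2\delta_{s-1}+5\theta\le\delta_s.
\]
This proves (ii).

Finally, let $y\in U\setminus\Ball_{j+1}(o,3R_s)$ and $x\in A$. Then $\dist_j(y,o_A)\ge\dist_{j+1}(y,o_A)>2R_s\ge3R_{|A|}$, so $|h(x,y)-h(x',y)|\le\delta_{s-1}$. Also $\dist_j(y,W)>R_s$, so (\ref{non.eqn}) gives $|h(x',y)-h(x'',y)|\le3\theta$. The same bounds hold with the arguments of $h$ exchanged. This proves (iii) at level $j+1$.
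\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{list.thm}]
Every $v\in X$ has $p(v)\le2\alpha$. So each element of $X\setminus U$ has $p(v)<\eta\alpha/(2r)$, and deleting these elements lowers $\phi$ by at most $\eta\alpha/2$. If nothing remains, take $X'=\emptyset$. Otherwise the remaining tuple has diameter at most $1$ in $\Gamma_{N+1}$, and Lemma~\ref{copy.lem} gives a listed copy $X'$ of it. By (ii) and Lemma~\ref{pair.lem}, their values differ by at most $2r^2\cdot4^r\theta\cdot2\alpha=\eta\alpha/2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main.thm}}\label{main.app}
\begin{IEEEproof}
Every set in $\Fcal$ is feasible. If $f(S,\alpha)\ge\alpha$, then (\ref{mainA}) and (\ref{mainB}) follow from $\emptyset\in\Fcal$. In proving them we may thus assume $0<\mu(S)<2\alpha$.

Let $P_0,P_1,\dots,P_b$ be the prefixes of the greedy sequence in $Q'$. Suppose that $\mu(P_b)>\alpha$. Then $\mu(P_t)\le\alpha<\mu(P_{t+1})$ for some $t\ge1$. Gains are nonincreasing, so $\mu(P_{t+1})\le\frac{t+1}{t}\mu(P_t)$. Hence either $\mu(P_t)\ge\frac{2t}{2t+1}\alpha$ or $\mu(P_{t+1})\le\frac{2t+2}{2t+1}\alpha$. In both cases,
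\begin{equation}\label{cross.eqn}
f(P,\alpha)\le\frac{\alpha}{2t+1}\le\frac\alpha3 .
\end{equation}

\emph{Proof of (\ref{mainA}).} If $S$ contains some $v\notin Q'$, then $f(P,\alpha)\le f(\{v\},\alpha)\le f(S,\alpha)$ by monotonicity. So let $S\subseteq Q'$. If $\mu(P_b)\le\alpha$, then Lemma~\ref{greedy.lem} gives
\[
\alpha-f(P,\alpha)\ge\mu(P_b)\ge(1-1/e)\mu(S),
\]
and $\mu(S)\ge\alpha-f(S,\alpha)$. Otherwise (\ref{cross.eqn}) suffices, because $2/3>1-1/e$.

\emph{Proof of (\ref{old.eqn}).} There is nothing to prove if $k_{\mu,\alpha}=1$. Otherwise $Q'=Q$. If $\mu(P_b)\le\alpha$, then both $\mu(P)$ and $\mu(S^*)$ lie between $\mu(P_b)$ and $\mu(P_b)/(1-1/e)$. If $\mu(P_b)>\alpha$, then by (\ref{cross.eqn}) both lie between $\frac{2t}{2t+1}\alpha$ and $\frac{2t+2}{2t+1}\alpha$. The ratio of these endpoints is $1-1/(t+1)$, and $t+1\ge k_{\mu,\alpha}$.

\emph{Proof of (\ref{mainB}).} If $k<r/\eta$, apply Theorem~\ref{list.thm} to $S$. Now let $k\ge r/\eta$. If $\mu(L)\ge\alpha$, then $f(L,\alpha)<\eta\alpha$, and we are done since $L\in\Fcal$.

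Otherwise, the sequence $L$ either used every candidate with $\mu(\{v\})<\eta\alpha$, or took $k-r$ greedy steps of total gain below $\alpha$. In both cases, each such candidate has marginal gain at most $\alpha/(k-r)$ over $L$. Let $B$ be the set of these candidates in $S$, and let $A=S\setminus B$. Since $|B|\le\ell_\eps(S)\le k$ and $r/(k-r)\le2\eta$,
\[
\mu(B\cup L)-\mu(L)\le\frac{|B|\alpha}{k-r}\le\Big(\frac{\ell_\eps(S)}k+2\eta\Big)\alpha .
\]
Apply Lemma~\ref{core.lem} to $A$ with $\lambda=\eta\alpha$ and $\gamma=\eta/4$. As $\mu(A)\le2\alpha$, we obtain $C\subseteq A$ with $|C|\le r$ and $\mu(A)-\mu(C)\le\eta\alpha$. Put $\Delta=(3\eta+\ell_\eps(S)/k)\alpha$. Submodularity gives
\[
\mu(S)\le\mu(A\cup B\cup L)\le\mu(C\cup L)+\Delta .
\]

The values $\mu(C\cup L_i)$ start at $\mu(C)\le\mu(S)$ and end at no less than $\mu(S)-\Delta$. By submodularity they rise by at most $\eta\alpha$ at each step. So the last index $i$ with $\mu(C\cup L_i)\le\mu(S)$ satisfies $\mu(C\cup L_i)\ge\mu(S)-\Delta$.

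Apply Theorem~\ref{list.thm} to $C$ in the chain $\Mcal_{L_i}$. It gives a set $X$ with $L_i\cup X\in\Fcal$ and $|\mu(L_i\cup X)-\mu(L_i\cup C)|\le\eta\alpha$. Thus $f(P,\alpha)\le f(S,\alpha)+\Delta+\eta\alpha$, which is (\ref{mainB}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{time.thm}}\label{time.app}
\begin{IEEEproof}
In every call of ValueList, the parameters $r$, $K$, and $1/\theta$ are bounded in terms of $\eps$. For each level $j$, we compute $G_{T_j}$, all distances in $\Gamma_j$, and all values of $d_j$ in $O(n^3)$ operations. This costs $O(n^4)$ in total.

An iteration with $j<N$ has $O_\eps(1)$ centers, by Theorem~\ref{profiles.thm} with $T=T_{j+1}$ and $t=t_{j+1}$. For $j=N$ we have $g_N=0$, so there are at most $1+1/\theta$ centers. Every iteration therefore has $O_\eps(1)$ types and adds $O_\eps(1)$ tuples. Hence $|\Ccal_s|=O_\eps(n^2)$. Each of the $O_\eps(n^2)$ iterations scans $O_\eps(n^2)$ tuples, at cost $O_\eps(1)$ per tuple.

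To evaluate a listed tuple $X$, solve the system $\sum_iq_ih(x_i,x_l)=p(x_l)$, which has bounded size. The first-entry probabilities are one solution. Multiplying by the numbers $y_l$ in the proof of Lemma~\ref{pair.lem} shows that every solution has $\sum_iq_i=\phi(X)$. So one call costs $O_\eps(n^4)$, including all values.

Each greedy step costs $O(n^3)$, since the marginal gains over a set $L$ are the values $p(v)$ in $\Mcal_L$. There are at most $2n$ such steps. Every element of the sequence $L$ adds less than $\eta\alpha$, so $L_{i+1}\ne L_i$ and $\mu(L)<2\alpha$. Also $\mu(L_{i+2})>\mu(L_i)+\eta\alpha$ whenever $L_{i+2}$ is defined. Thus ValueList is called $O(1/\eta)$ times.

Each number is obtained from the input by a bounded number of nested linear solves and rational operations, so its bit length is polynomial.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{hard.thm}}\label{hard.app}
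\begin{IEEEproof}
It is $\mathbf{NP}$-hard to decide whether a $3$-regular graph $H$ on $N$ vertices has a vertex cover of a given size $t$~\cite{AK00}. Give the edges of $H$ unit weight. Join a new node $s_0$ to every vertex by an edge of weight $b=3N+1$. Let $S_0=\{s_0\}$, $Q=V(H)$, and $k=N$, and put
\[
\Delta=\frac1{(b+3)(N+1)},\qquad\alpha=(bt+3N)\Delta .
\]

In the absolute leader system with $S_1=S$, each $u\in Q\setminus S$ satisfies
\[
(b+3)\hat x_u=3-\sum_{v\notin S:\ uv\in E(H)}(1-\hat x_v).
\]
In particular $0\le\hat x_u\le1/2$. Summing over the nodes gives $\mu(S)=(b|S|+3N-\rho(S))\Delta$. Here each edge of $H$ not covered by $S$ contributes between $1$ and $2$ to $\rho(S)$, and the other edges contribute nothing. So $0\le\rho(S)\le3N$, and
\[
f(S,\alpha)=\big|b(|S|-t)-\rho(S)\big|\,\Delta .
\]
This is $0$ if $S$ is a vertex cover of size $t$, and it is at least $\Delta$ otherwise.

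In the influenced leader system, give every node stubbornness $\kappa=4bN/\Delta$. A leader $v$ then has a steady-state opinion within $\deg(v)/\kappa\le\Delta/4$ of its party's value. By the maximum principle, the steady states of the two systems differ by at most $\Delta/4$ at every node.

In both systems, the optimal value of $f$ is therefore at most $\Delta/4$ if a cover of size $t$ exists, and at least $3\Delta/4$ otherwise. An additive error of $\eps\alpha$ with $\eps=\Delta/4$ distinguishes the two cases, and $1/\eps=O(N^2)$.
\end{IEEEproof}

\end{document}
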